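\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf The direction of the bias in income inequality estimation with gamma mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual estimator of the $m$th Gini index is unbiased for a gamma population. We ask which gamma populations, when pooled in arbitrary proportions, always bias it in the same direction. The bias is upward for all weights, orders and sample sizes if and only if the components have a common rate and their shapes differ by at most one. It is downward, for both the $m$th Gini index and the generalized Gini measure, if and only if the components have a common shape $\alpha$ and their scales differ by a factor of at most $1+1/\alpha$. In both cases the same sign holds for every index with a convex kernel. For two components with a common rate and shapes more than one apart, the bias changes sign at exactly one weight, which decreases with the sample size to the weight of maximal inequality. We also obtain the limiting relative bias for large $m$ under every finite gamma mixture.
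\end{abstract}

\section{Introduction}

A population of incomes is often described as a union of groups, each following a simple law. Gamma components are a standard choice \citep{CG2008}. Inequality in such a population can be measured by the Gini coefficient or by the $m$th Gini index of \citet{GR2024}, which is the normalized expected range of $m$ incomes.

With a single gamma component, the natural estimators of these indices have no bias. This is due to \citet{Baydil2025} for the Gini coefficient, to \citet{VS2025b} for the $m$th Gini index, and to \citet{VSQ2026a} for general homogeneous kernels. With several components sharing a rate, \citet{VS2025a} computed the bias of the Gini estimator and found it to be consistently upward in their simulations. \citet{VSQ2026b} computed it for the $m$th Gini index and gave an asymptotic lower bound, which does not determine its sign. Their simulated biases are almost all positive for common-rate mixtures, and all negative for mixtures with different rates. Most recently, \citet[Remark 2.5]{VQ2026} split the common-rate bias of a general index into a non-negative term and a covariance, and left the sign of the sum undetermined.

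This paper asks when the components alone decide the direction of the bias, whatever the sizes of the groups and of the sample. In terms of the shapes $\alpha_j$ and the scales $\beta_j$, the answer (Theorem \ref{thm:main}) consists of two configurations:
\begin{align}
&\text{upward bias:} && \beta_1=\cdots=\beta_k \quad\text{and}\quad \alpha_{\max}-\alpha_{\min}\leqslant 1; \label{eq:U}\\
&\text{downward bias:} && \alpha_1=\cdots=\alpha_k=\alpha \quad\text{and}\quad \beta_{\max}/\beta_{\min}\leqslant 1+1/\alpha. \label{eq:D}
\end{align}
The two inequalities express the same requirement: the component means differ by at most $\beta_{\min}$. In particular, a common rate does not guarantee an upward bias, and for two components we describe exactly how the sign reverses.

We start from the exponential tilting formula of \citet{Zou2025}, in the form given for the Gini coefficient by \citet[Theorem 3.2]{VS2025c}. The main new step is to show that, under \eqref{eq:U} or \eqref{eq:D}, tilting moves the normalized mixture monotonically in the convex order. This is reduced to a comparison between the size-biased mixing law and its zero-bias transform, a transform introduced by \citet{GoldsteinReinert1997}. Stochastic comparisons of a different kind, between a gamma mixture and a single gamma law, can be found in \citet{Yu2009}.

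Section \ref{sec:prelim} fixes the notation and records the tilting formula. Section \ref{sec:sign} proves that \eqref{eq:U} and \eqref{eq:D} determine the sign. Section \ref{sec:reversal} treats shapes more than one apart, and Section \ref{sec:large} treats large $m$. These results are combined in Section \ref{sec:char}. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries and definitions}\label{sec:prelim}

We write $Z_a$ for a gamma variable with shape $a$ and scale one. If $T$ is random, $Z_T$ has this law conditionally on $T=a$. Auxiliary variables appearing in the same sum or product are independent.

\begin{definition}[Gamma mixture]
Let $(\alpha_j,\beta_j)$, $j=1,\ldots,k$, be $k\geqslant2$ distinct pairs of positive numbers. Let $\pi_j>0$ be weights with sum one. The corresponding gamma mixture $X$ has density
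\[
f(x)=\sum_{j=1}^k\pi_j\,\frac{x^{\alpha_j-1}e^{-x/\beta_j}}{\Gamma(\alpha_j)\beta_j^{\alpha_j}},\quad x>0.
\]
The rates are the numbers $1/\beta_j$. We set $\mu=\E[X]$, $c=\Var(X)/\mu$ and $L(z)=\E[e^{-zX}]$.
\end{definition}

\begin{definition}[Convex kernel]
A convex kernel of order $m\geqslant2$ is a function $h:[0,\infty)^m\to\mathbb{R}$ that is symmetric, continuous, convex, positively homogeneous of degree one, and not linear. For independent copies $X_1,\ldots,X_n$ of $X$, with $n\geqslant m$ and sample mean $\overline X$, define
\[
I_h=\frac{\E[h(X_1,\ldots,X_m)]}{m\mu},
\qquad
\widehat I_h=\frac{1}{m\overline X}\binom nm^{-1}\sum_{i_1<\cdots<i_m}h(X_{i_1},\ldots,X_{i_m}),
\]
and $\Bias_n(I_h)=\E[\widehat I_h]-I_h$.
\end{definition}

Let $X_{(1)}$ and $X_{(m)}$ be the minimum and the maximum of $X_1,\ldots,X_m$. The kernels $\max_i x_i-\min_i x_i$ and $\sum_i x_i-m\min_i x_i$ give, respectively,
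\[
IG_m=\frac{\E[X_{(m)}-X_{(1)}]}{m\mu}
\quad\text{and}\quad
G_m=1-\frac{\E[X_{(1)}]}{\mu}.
\]
The first is the $m$th Gini index, and its estimator is the one studied by \citet{VSQ2026b}. The second is the generalized Gini measure \citep{DW1980,Yitzhaki1983}. Both equal the Gini coefficient when $m=2$. We shall use three elementary properties.

\begin{itemize}
\item[(K1)] By continuity and homogeneity, $|h(x)|\leqslant C\sum_i x_i$ for some $C$. Hence $|I_h|\leqslant C$ and $|\widehat I_h|\leqslant C$ for every population.
\item[(K2)] Both $\E[\widehat I_h]$ and $\mu I_h$ are polynomials in the weights. Hence $\Bias_n(I_h)$ is continuous on the closed simplex of weights.
\item[(K3)] If $Y_2,\ldots,Y_m$ are independent and integrable, with positive densities on $(0,\infty)$, then $x\mapsto\E[h(x,Y_2,\ldots,Y_m)]$ is convex and not affine. Indeed, if it were affine, the second differences of $h$ in its first argument would have mean zero. Being continuous and non-negative, they would vanish. By symmetry $h$ would be affine in each argument, hence a polynomial, and hence linear by homogeneity.
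\end{itemize}

For $z\geqslant0$, the tilted density $f_z(x)=e^{-zx}f(x)/L(z)$ is again a gamma mixture. It has the same shapes, and its scales and weights are
\begin{equation}\label{eq:tilt}
\beta_j(z)=\frac{\beta_j}{1+\beta_jz},
\qquad
\pi_j(z)=\frac{\pi_j(1+\beta_jz)^{-\alpha_j}}{L(z)}.
\end{equation}
Let $F_z$ be its distribution function and $\E_z$ the expectation for samples from it. We denote by $\mu(z)$, $c(z)$ and $J_h(z)$ the values of $\mu$, $c$ and $I_h$ under $f_z$. These functions are smooth on $[0,\infty)$, because $X$ has a finite exponential moment, and
\begin{equation}\label{eq:der}
L'(z)=-\mu(z)L(z),\qquad \mu'(z)=-c(z)\mu(z).
\end{equation}
The next statement is a form of the tilting formula of \citet{Zou2025} and \citet{VS2025c}.

\begin{proposition}\label{prop:tilt}
For every gamma mixture, every convex kernel and every $n\geqslant m$,
\begin{equation}\label{eq:bias}
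\Bias_n(I_h)=\int_0^\infty J_h'(z)L^n(z)\dd z,
\end{equation}
as an improper integral. Moreover, $n\Bias_n(I_h)\to J_h'(0)/\mu$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $S=n\overline X$. By symmetry, the identity $1/S=\int_0^\infty e^{-zS}\dd z$, Fubini's theorem and \eqref{eq:der},
\[
\E[\widehat I_h]=\frac nm\int_0^\infty L^n(z)\,\E_z[h(X_1,\ldots,X_m)]\dd z
=\int_0^\infty J_h(z)\,(-L^n)'(z)\dd z.
\]
Since $L$ decreases from $1$ to $0$ and $J_h$ is bounded, integration by parts gives \eqref{eq:bias}. If $\zeta$ is the inverse function of $-\log L$, then $\zeta'(0)=1/\mu$ and
\[
n\Bias_n(I_h)=\int_0^\infty n\{J_h(\zeta(u/n))-J_h(0)\}e^{-u}\dd u.
\]
The function $J_h\circ\zeta$ is bounded and differentiable at zero, so the integrand is dominated by a multiple of $ue^{-u}$. The limit follows by dominated convergence.
\end{proof}

\section{Sign of the bias under a common rate or a common shape}\label{sec:sign}

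In this section we prove that $J_h$ is monotone under \eqref{eq:U} and under \eqref{eq:D}. Two lemmas are needed. The first gives a criterion that does not involve the kernel. Define
\[
D(x)=\E[(x-X)_+(\mu-X)]-c\,\E[X\ind_{\{X\leqslant x\}}],\quad x>0,
\]
and let $D_z$ be the same function computed for $f_z$. Multiplying $X$ by $\beta>0$ replaces $D(x)$ by $\beta^2D(x/\beta)$. The function $D$ is continuous and, by Fubini's theorem,
\begin{equation}\label{eq:LD}
\int_0^\infty e^{-sx}D(x)\dd x=\frac{\mu L(s)+(1+cs)L'(s)}{s^2},\quad s>0.
\end{equation}

\begin{lemma}\label{lem:criterion}
If $D_z(x)>0$ for all $x>0$ and $z\geqslant0$, then $J_h$ is strictly increasing for every convex kernel. If $D_z(x)<0$ for all such $x$ and $z$, then $J_h$ is strictly decreasing.
\end{lemma}

\begin{proof}
Let $Y_z$ have the law of $X/\mu(z)$ under $f_z$. For $y>0$, set
\[
\Phi(z,y)=\E[(y-Y_z)_+]=\int_0^{y\mu(z)}\Big(y-\frac{t}{\mu(z)}\Big)f_z(t)\dd t.
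\]
By \eqref{eq:der}, $\partial_zf_z(t)=(\mu(z)-t)f_z(t)$ and $(1/\mu(z))'=c(z)/\mu(z)$. Therefore
\[
\partial_z\Phi(z,y)=D_z(y\mu(z))/\mu(z).
\]
Let $\varphi$ be continuous and convex on $[0,\infty)$, with at most linear growth. With $\varphi''$ its second derivative measure,
\[
\varphi(x)=\varphi(1)+\varphi'_+(1)(x-1)+\int_{(0,1]}(y-x)_+\,\varphi''(\mathrm{d}y)+\int_{(1,\infty)}(x-y)_+\,\varphi''(\mathrm{d}y).
\]
All the $Y_z$ have mean one. Hence, for $z_1<z_2$,
\[
\E[\varphi(Y_{z_2})]-\E[\varphi(Y_{z_1})]=\int_{(0,\infty)}\{\Phi(z_2,y)-\Phi(z_1,y)\}\,\varphi''(\mathrm{d}y).
\]
If $\varphi$ is not affine, this is positive under the first hypothesis and negative under the second. By homogeneity, $mJ_h(z)$ is the expectation of $h$ at $m$ independent copies of $Y_z$. Replacing the copies of $Y_{z_1}$ by copies of $Y_{z_2}$ one at a time, and using (K3), completes the proof.
\end{proof}

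Let $T$ be a non-constant positive random variable with finitely many values. Denote its mean by $\bar t$, its variance by $v$, and its smallest and largest values by $r$ and $R$. Its size-biased version $T^{\rm s}$ and its zero-biased version $T^*$ satisfy
\begin{equation}\label{eq:transforms}
\E[T\psi(T)]=\bar t\,\E[\psi(T^{\rm s})],
\qquad
\Cov(T,\psi(T))=v\,\E[\psi'(T^*)],
\end{equation}
for every Lipschitz function $\psi$ on $[r,R]$. Here $T^*$ has density $\E[(T-\bar t)\ind_{\{T>t\}}]/v$ on $[r,R]$, so that $T^*-\bar t$ is the transform of $T-\bar t$ defined by \citet{GoldsteinReinert1997}. Note that $T^{\rm s}$ is stochastically larger than $T$.

\begin{lemma}\label{lem:zero}
We have
\[
\PP(T^*>t)\geqslant\frac{\E[(T-t)_+]}{\bar t-r}\quad\text{for } t\geqslant r,
\qquad
\PP(T^*\leqslant t)\geqslant\frac{\E[(t-T)_+]}{R-\bar t}\quad\text{for } t\leqslant R.
\]
\end{lemma}

\begin{proof}
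Let $t\geqslant r$, $Y=T-r$ and $\psi(y)=(y+r-t)_+$. The functions $y$ and $\psi(y)/y$ are non-decreasing on $(0,\infty)$, so they have non-negative covariance under the size-biased law of $Y$. That is,
\[
\E[Y]\,\E[Y\psi(Y)]\geqslant\E[Y^2]\,\E[\psi(Y)].
\]
Subtracting $(\E[Y])^2\,\E[\psi(Y)]$ from both sides gives $\E[Y]\Cov(Y,\psi(Y))\geqslant v\,\E[\psi(Y)]$. By \eqref{eq:transforms}, the covariance equals $v\,\PP(T^*>t)$, which proves the first inequality. The second follows in the same way, with $Y=R-T$ and $\psi(y)=(y-R+t)_+$.
\end{proof}

\begin{theorem}\label{thm:up}
Suppose that the components have a common rate and that $\alpha_{\max}-\alpha_{\min}\leqslant1$. Then $\Bias_n(I_h)>0$ for every convex kernel and every $n\geqslant m$.
\end{theorem}

\begin{proof}
By \eqref{eq:tilt}, the hypothesis is preserved by tilting. In view of Proposition \ref{prop:tilt} and Lemma \ref{lem:criterion}, it suffices to prove that $D>0$ when the common scale is one.

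Write $X=Z_A$, where $\PP(A=\alpha_j)=\pi_j$, and let $v=\Var(A)>0$. Then $\mu=\E[A]$ and $c=1+v/\mu$. With $\xi=1/(1+s)$, we have $L(s)=\E[\xi^A]$, $L'(s)=-\E[A\xi^{A+1}]$ and $s\xi=1-\xi$. Let $U$ be uniform on $(0,1)$, so that $1-\xi=\log(1+s)\,\E[\xi^U]$. By \eqref{eq:transforms},
\begin{align*}
\mu L(s)+(1+cs)L'(s)
&=-\Cov(A,\xi^A)-\frac v\mu(1-\xi)\,\E[A\xi^A]\\
&=v\log(1+s)\left\{\E[\xi^{A^*}]-\E[\xi^{A^{\rm s}+U}]\right\}.
\end{align*}
The function $\log(1+s)/s=\int_0^1(1+us)^{-1}\dd u$ is the Laplace transform of the product $W$ of a uniform and a standard exponential variable. Inverting \eqref{eq:LD}, we obtain
\begin{equation}\label{eq:Dup}
D(x)=v\left\{\PP(W+Z_{A^*}\leqslant x)-\PP(W+Z_{A^{\rm s}+U}\leqslant x)\right\}.
\end{equation}

Since $\alpha_{\max}-\mu\leqslant1$, Lemma \ref{lem:zero} gives, for $t\leqslant\alpha_{\max}$,
\[
\PP(A^{\rm s}+U\leqslant t)\leqslant\PP(A+U\leqslant t)\leqslant\E[(t-A)_+]\leqslant\PP(A^*\leqslant t).
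\]
For $t>\alpha_{\max}$ the last probability equals one. Thus $A^*$ is stochastically smaller than $A^{\rm s}+U$. Their laws differ, because only the latter can exceed $\alpha_{\max}$. For each $x>0$, the function $a\mapsto\PP(W+Z_a\leqslant x)$ is strictly decreasing. Hence \eqref{eq:Dup} is positive.
\end{proof}

The downward result holds under a condition weaker than \eqref{eq:D}. It allows arbitrarily large scales if their weights are small.

\begin{theorem}\label{thm:down}
Suppose that the components have a common shape $\alpha$ and that
\begin{equation}\label{eq:meancond}
\mu\leqslant(\alpha+1)\beta_{\min}.
\end{equation}
Then $\Bias_n(I_h)<0$ for every convex kernel and every $n\geqslant m$.
\end{theorem}

\begin{proof}
By \eqref{eq:tilt}, $\beta_j(z)/\beta_{\min}(z)\leqslant\beta_j/\beta_{\min}$, and $\pi_j(z)/\pi_j$ is a non-increasing function of $\beta_j$. Hence
\[
\frac{\mu(z)}{\beta_{\min}(z)}\leqslant\frac{\alpha\sum_j\pi_j(z)\beta_j}{\beta_{\min}}\leqslant\frac{\mu}{\beta_{\min}}.
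\]
So \eqref{eq:meancond} is preserved by tilting, and it suffices to prove that $D<0$.

Write $X=BZ_\alpha$, where $\PP(B=\beta_j)=\pi_j$. With $b=\E[B]$ and $v=\Var(B)>0$,
\begin{equation}\label{eq:cshape}
\mu=\alpha b,\qquad c=b+(\alpha+1)v/b.
\end{equation}
Since $L(s)=\E[(1+Bs)^{-\alpha}]$, the identities \eqref{eq:transforms} yield
\begin{align*}
\mu L(s)+(1+cs)L'(s)
&=\alpha\,\E\left[\{b-B-(c-b)sB\}(1+Bs)^{-\alpha-1}\right]\\
&=\alpha(\alpha+1)vs\left\{\E[(1+B^*s)^{-\alpha-2}]-\E[(1+B^{\rm s}s)^{-\alpha-1}]\right\}.
\end{align*}
If $\PP(V\leqslant u)=u^{\alpha+1}$ on $(0,1)$, then $Z_{\alpha+1}$ has the law of $VZ_{\alpha+2}$. Inverting \eqref{eq:LD}, we obtain
\begin{equation}\label{eq:Ddown}
D(x)=\alpha(\alpha+1)v\left\{\PP(B^*Z_{\alpha+2}\leqslant x)-\PP(B^{\rm s}VZ_{\alpha+2}\leqslant x)\right\}.
\end{equation}

Condition \eqref{eq:meancond} is equivalent to $(\alpha+1)/b\leqslant1/(b-\beta_{\min})$. For $t\geqslant\beta_{\min}$, the inequality $1-u^{\alpha+1}\leqslant(\alpha+1)(1-u)$ and Lemma \ref{lem:zero} therefore give
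\[
\PP(B^{\rm s}V>t)=\frac1b\,\E\left[B\{1-(t/B)^{\alpha+1}\}_+\right]
\leqslant\frac{\alpha+1}{b}\,\E[(B-t)_+]\leqslant\PP(B^*>t).
\]
For $t<\beta_{\min}$ the last probability equals one. Thus $B^{\rm s}V$ is stochastically smaller than $B^*$. Their laws differ, because only the former can fall below $\beta_{\min}$. Since $u\mapsto\PP(uZ_{\alpha+2}\leqslant x)$ is strictly decreasing, \eqref{eq:Ddown} is negative.
\end{proof}

\begin{remark}
In both theorems, $|\Bias_n(I_h)|=\int_0^\infty|J_h'(z)|L^n(z)\dd z$. The absolute bias is therefore strictly decreasing in $n$, and indeed a completely monotone sequence.
\end{remark}

\section{Reversal of the bias for separated shapes}\label{sec:reversal}

This section concerns two components with a common scale, which we take to be one. The shapes are $a$ and $a+d$, with $d>0$, and the weights are $1-p$ and $p$. Write
\[
N(p)=\E[h(X_1,\ldots,X_m)],\qquad K(p)=I_h=\frac{N(p)}{m(a+pd)},\qquad 0\leqslant p\leqslant1.
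\]
For $0<p<1$, let $q(z)$ be the weight of the second component after tilting. By \eqref{eq:tilt}, it decreases from $p$ to $0$, with $q'(0)=-dp(1-p)$, and
\[
L(z)=\frac{\Lambda(q(z))}{\Lambda(p)},\quad\text{where}\quad\Lambda(q)=\frac{q^{a/d}}{(1-q)^{1+a/d}}.
\]
Since $J_h(z)=K(q(z))$, formula \eqref{eq:bias} becomes
\begin{equation}\label{eq:two}
\Bias_n(I_h)=-\frac{H_n(p)}{\Lambda^n(p)},
\qquad
H_n(p)=\int_0^pK'(q)\Lambda^n(q)\dd q.
\end{equation}
The next lemma shows that the critical gap is the same for all kernels.

\begin{lemma}\label{lem:slope}
For every convex kernel, $K'(0)$ has the sign of $d-1$.
\end{lemma}

\begin{proof}
In this proof, $X_1,\ldots,X_m$ are independent copies of $Z_a$. By (K3), the function $g(x)=\E[h(x,X_2,\ldots,X_m)]$ is convex and not affine. By symmetry, $N'(0)=m\{\E[g(Z_{a+d})]-\E[g(Z_a)]\}$. Hence $aK'(0)=\chi(d)$, where
\[
\chi(t)=\E[g(Z_{a+t})]-\Big(1+\frac{t}{ma}\Big)\E[g(Z_a)],\quad t\geqslant0.
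\]
Let $Z$, $W$ and $W'$ be independent gamma variables with scale one and shapes $a+t$, $u$ and $u$, where $u>0$. Then
\[
\chi(t+2u)-2\chi(t+u)+\chi(t)=\E[g(Z+W+W')-g(Z+W)-g(Z+W')+g(Z)].
\]
The integrand is continuous, non-negative and not identically zero on $(0,\infty)^3$. So the continuous function $\chi$ is strictly convex.

Clearly $\chi(0)=0$. The sum $S=X_1+\cdots+X_m$ is independent of $(X_1,\ldots,X_m)/S$, and $\E[S^2]/\E[S]=ma+1$. By size biasing, symmetry and homogeneity,
\[
\E[g(Z_{a+1})]=\frac{\E[X_1h(X_1,\ldots,X_m)]}{a}=\frac{\E[S\,h(X_1,\ldots,X_m)]}{ma}=\frac{ma+1}{ma}\,\E[g(Z_a)].
\]
Thus $\chi(1)=0$. Strict convexity now gives $\chi<0$ on $(0,1)$ and $\chi>0$ on $(1,\infty)$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $d>1$.
\begin{itemize}
\item[(a)] For every convex kernel there is $\varepsilon>0$ such that $\Bias_n(I_h)<0$ for all $0<p\leqslant\varepsilon$ and all $n\geqslant m$.
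\item[(b)] For the $m$th Gini index, $K$ has a unique maximizer $p_\infty\in(0,1)$, and there is a unique $\bar p\in(p_\infty,1)$ with $K(\bar p)=K(0)$. There are weights
\[
\bar p>p_m>p_{m+1}>\cdots,\qquad \lim_{n\to\infty}p_n=p_\infty,
\]
such that $\Bias_n(IG_m)$ has the sign of $p-p_n$ for all $0<p<1$ and $n\geqslant m$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:slope}, $K'>0$ on some interval $[0,\varepsilon]$. Part (a) follows from \eqref{eq:two}.

For part (b), we have $N(p)=\int_0^\infty\{1-F^m-(1-F)^m\}\dd x$, where the distribution function $F$ is affine and non-constant in $p$. Hence $N$ is strictly concave. The derivative $K'$ has the sign of $Q(p)=(a+pd)N'(p)-dN(p)$. Since $Q'(p)=(a+pd)N''(p)$, the polynomial $Q$ is strictly decreasing on $[0,1]$. Also $Q(0)>0$, by Lemma \ref{lem:slope}.

Next we check that $K(1)<K(0)$. The variable $Z_a/a$ has the law of $WZ_{a+d}/(a+d)$, where $W$ is a beta variable with parameters $(a,d)$ rescaled to have mean one. For independent copies $W_i$ of $W$, Jensen's inequality gives $\E[h(y_1W_1,\ldots,y_mW_m)]\geqslant h(y)$. For the range kernel this is strict at $y=(1,\ldots,1)$, and hence in a neighbourhood of that point. Integrating over $y$ gives $K(0)>K(1)$.

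It follows that $K'$ is positive to the left of a point $p_\infty\in(0,1)$ and negative to its right, and that $\bar p$ exists and is unique. Since $\Lambda$ is strictly increasing,
\begin{equation}\label{eq:cross}
K'(q)\{\Lambda^l(q)-\Lambda^l(p_\infty)\}<0\quad\text{for } q\neq p_\infty,\ l\geqslant1.
\end{equation}
The function $H_n$ is positive on $(0,p_\infty]$ and strictly decreasing on $[p_\infty,1)$. By \eqref{eq:cross} with $l=n$,
\[
H_n(\bar p)<\Lambda^n(p_\infty)\{K(\bar p)-K(0)\}=0.
\]
So $H_n$ has a unique zero $p_n$ in $(0,1)$, it lies in $(p_\infty,\bar p)$, and \eqref{eq:two} gives the sign of the bias. By \eqref{eq:cross} with $l=1$, we have $H_{n+1}(p_n)<\Lambda(p_\infty)H_n(p_n)=0$, and so $p_{n+1}<p_n$. Finally, for fixed $p\in(p_\infty,1)$, Proposition \ref{prop:tilt} gives
\[
n\Bias_n(IG_m)\longrightarrow-\frac{dp(1-p)K'(p)}{a+pd}>0.
\]
Thus $p_n<p$ for large $n$, which proves that $p_n\to p_\infty$.
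\end{proof}

\begin{remark}
The rise and fall of $K$ as the richer group grows is the inverted U of \citet{Kuznets1955}. Theorem \ref{thm:two} says that samples of every size understate inequality, on average, along the rising branch. Samples of every size overstate it once $K(p)\leqslant K(0)$. For $p_\infty<p<p_m$, the bias passes from negative to positive exactly once as $n$ grows.
\end{remark}

\section{Asymptotic bias for large $m$}\label{sec:large}

We now allow arbitrary shapes and scales. The effect of tilting on the extreme order statistics is described by the Stein kernel \citep{Stein1986} of the tilted law,
\[
\tau_z(x)=\frac{1}{f_z(x)}\int_0^x(\mu(z)-t)f_z(t)\dd t=\frac{1}{f_z(x)}\int_x^\infty(t-\mu(z))f_z(t)\dd t.
\]
It is positive and satisfies $\partial_zF_z(x)=\tau_z(x)f_z(x)$.

\begin{lemma}\label{lem:stein}
The ratio $\tau_z(x)/x$ is bounded for $x>0$ and $0\leqslant z\leqslant1$. As $x\to\infty$, it tends to $\beta_{\max}(z)$ uniformly in $z\in[0,1]$. As $x\to0$, $\tau_0(x)/x\to\mu/\alpha_{\min}$. Moreover, for $z\in[0,1]$,
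\begin{equation}\label{eq:extremes}
\frac{\mathrm{d}}{\mathrm{d}z}\E_z[X_{(m)}]=-\E_z[\tau_z(X_{(m)})],
\qquad
\frac{\mathrm{d}}{\mathrm{d}z}\E_z[X_{(1)}]=-\E_z[\tau_z(X_{(1)})].
\end{equation}
\end{lemma}

\begin{proof}
Changes of variable give
\begin{align*}
\frac{\tau_z(x)}{x}
&=\int_0^\infty\frac{x+u-\mu(z)}{x}\,e^{-zu}\,\frac{f(x+u)}{f(x)}\dd u\\
&=\int_0^1(\mu(z)-xu)\,e^{zx(1-u)}\,\frac{f(xu)}{f(x)}\dd u.
\end{align*}
For $x\geqslant1$, comparing component by component shows that $f(x+u)/f(x)$ is at most $(1+u)^{\alpha_{\max}}e^{-u/\beta_{\max}}$. This ratio tends to $e^{-u/\beta_{\max}}$ as $x\to\infty$. For $x\leqslant1$ and $0<u<1$, the ratio $f(xu)/f(x)$ is at most $u^{\alpha_{\min}-1}e^{1/\beta_{\min}}$, and it tends to $u^{\alpha_{\min}-1}$ as $x\to0$. Neither ratio depends on $z$, and $0<\mu(z)\leqslant\mu$. The assertions about $\tau_z(x)/x$ follow by dominated convergence.

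For \eqref{eq:extremes}, differentiate $\E_z[X_{(m)}]=\int_0^\infty(1-F_z^m)\dd x$ and $\E_z[X_{(1)}]=\int_0^\infty(1-F_z)^m\dd x$ under the integral sign. This is allowed because $\tau_z(x)f_z(x)$ is bounded by a multiple of $xf(x)$.
\end{proof}

\begin{theorem}\label{thm:large}
For every gamma mixture,
\begin{equation}\label{eq:upper}
\lim_{m\to\infty}\ \sup_{n\geqslant m}\left|\frac{n\Bias_n(IG_m)}{IG_m}-\frac{c-\beta_{\max}}{\mu}\right|=0
\end{equation}
and
\begin{equation}\label{eq:lower}
\lim_{m\to\infty}\ \lim_{n\to\infty}\frac{n\Bias_n(G_m)}{1-G_m}=\frac1{\alpha_{\min}}-\frac c\mu.
\end{equation}
\end{theorem}

\begin{proof}
Let $J_m(z)$ be the $m$th Gini index of $f_z$. By \eqref{eq:der} and \eqref{eq:extremes},
\[
\rho_m(z):=\frac{J_m'(z)}{J_m(z)}=c(z)-\frac{\E_z[\tau_z(X_{(m)})-\tau_z(X_{(1)})]}{\E_z[X_{(m)}-X_{(1)}]},\quad 0\leqslant z\leqslant1.
\]
By Lemma \ref{lem:stein}, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $|\tau_z(x)-\beta_{\max}(z)x|\leqslant\varepsilon x+C_\varepsilon$ for all $x>0$ and $z\in[0,1]$. Since $F_z$ increases with $z$, we also have $\E_z[X_{(1)}]\leqslant\mu$ and $\E_z[X_{(m)}]\geqslant\E_1[X_{(m)}]\to\infty$. Hence $\rho_m(z)\to c(z)-\beta_{\max}(z)$ uniformly on $[0,1]$. Consequently,
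\[
\psi_m(z):=\frac{J_m'(z)}{J_m(0)}=\rho_m(z)\exp\left\{\int_0^z\rho_m(t)\dd t\right\}
\]
converges uniformly on $[0,1]$ to a continuous function $\psi$ with $\psi(0)=c-\beta_{\max}$.

Split \eqref{eq:bias} at $z=1$ and integrate the second piece by parts:
\[
\frac{n\Bias_n(IG_m)}{IG_m}
=\int_0^1\frac{\psi_m(z)}{\mu(z)}\,(-L^n)'(z)\dd z
+\frac{n}{IG_m}\int_1^\infty\{J_m(z)-J_m(1)\}(-L^n)'(z)\dd z.
\]
The probability densities $(-L^n)'$ concentrate at zero as $n\to\infty$. So the first term tends to $\psi(0)/\mu$ as $m\to\infty$, uniformly in $n\geqslant m$. For the second term, note that $0\leqslant J_m\leqslant1$, and that $IG_m\geqslant2IG_2/n$ because the expected range increases with $m$. That term is therefore at most $n^2L^n(1)/(2IG_2)$ in absolute value, which tends to zero. This proves \eqref{eq:upper}.

By Proposition \ref{prop:tilt}, \eqref{eq:der} and \eqref{eq:extremes}, the inner limit in \eqref{eq:lower} equals
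\[
\frac1\mu\left\{\frac{\E[\tau_0(X_{(1)})]}{\E[X_{(1)}]}-c\right\}.
\]
For each $\delta>0$,
\[
\frac{\E[X_{(1)}\ind_{\{X_{(1)}>\delta\}}]}{\E[X_{(1)}]}\leqslant\frac{\mu\,\PP(X>\delta)^{m-1}}{(\delta/2)\,\PP(X>\delta/2)^m}\longrightarrow0\quad\text{as } m\to\infty.
\]
Lemma \ref{lem:stein} then gives $\E[\tau_0(X_{(1)})]/\E[X_{(1)}]\to\mu/\alpha_{\min}$, which proves \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:large}
For every gamma mixture with a common rate there is $m_0$ such that $\Bias_n(IG_m)>0$ whenever $n\geqslant m\geqslant m_0$.
\end{corollary}

\begin{proof}
If $A$ is the random shape, then $(c-\beta_{\max})/\mu=\Var(A)/(\E[A])^2>0$. Apply \eqref{eq:upper}.
\end{proof}

\section{Characterization of the mixtures with a bias of fixed sign}\label{sec:char}

The preceding results combine into the main theorem. No relation between the shapes or between the scales is assumed.

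\begin{theorem}\label{thm:main}
Fix $k\geqslant2$ distinct gamma components. The following statements are equivalent:
\begin{itemize}
\item[(U1)] $\Bias_n(IG_m)\geqslant0$ for all weights and all $n\geqslant m\geqslant2$;
\item[(U2)] $\Bias_n(I_h)>0$ for all weights, all convex kernels and all $n\geqslant m$;
\item[(U3)] the components have a common rate and $\alpha_{\max}-\alpha_{\min}\leqslant1$.
\end{itemize}
The following statements are also equivalent:
\begin{itemize}
\item[(D1)] $\Bias_n(IG_m)\leqslant0$ and $\Bias_n(G_m)\leqslant0$ for all weights and all $n\geqslant m\geqslant2$;
\item[(D2)] $\Bias_n(I_h)<0$ for all weights, all convex kernels and all $n\geqslant m$;
\item[(D3)] the components have a common shape $\alpha$ and $\beta_{\max}/\beta_{\min}\leqslant1+1/\alpha$.
\end{itemize}
If the components are known to have a common shape, the condition on $G_m$ can be omitted from {\rm(D1)}.
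\end{theorem}

\begin{proof}
Theorem \ref{thm:up} shows that (U3) implies (U2), which implies (U1). Assume (U1). By \eqref{eq:upper}, $c\geqslant\beta_{\max}$ for all weights. As $\pi_j\to1$ we have $c\to\beta_j$. Hence $\beta_j=\beta_{\max}$ for every $j$, and the rate is common. Suppose that $\alpha_{\max}-\alpha_{\min}>1$, and fix any $n\geqslant m\geqslant2$. By Theorem \ref{thm:two}(a), some mixture of the two extreme components has $\Bias_n(IG_m)<0$. By (K2), this persists when the other components receive small positive weights, which contradicts (U1). Thus (U3) holds.

Under (D3), $\mu\leqslant\alpha\beta_{\max}\leqslant(\alpha+1)\beta_{\min}$ for all weights. So Theorem \ref{thm:down} gives (D2), which implies (D1). Assume (D1). By \eqref{eq:lower}, $c/\mu\geqslant1/\alpha_{\min}$ for all weights. As $\pi_j\to1$ we have $c/\mu\to1/\alpha_j$. Hence all the shapes have the same value $\alpha$. This is the only use of $G_m$.

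By \eqref{eq:upper}, $c\leqslant\beta_{\max}$ for all weights, and by continuity also on the boundary of the simplex. Put all the weight on the two extreme scales, with mean scale $b\in(\beta_{\min},\beta_{\max})$. Then $v=(\beta_{\max}-b)(b-\beta_{\min})$ in \eqref{eq:cshape}, and
\[
0\geqslant c-\beta_{\max}=\frac{\beta_{\max}-b}{b}\,\{\alpha b-(\alpha+1)\beta_{\min}\}.
\]
Hence $\alpha b\leqslant(\alpha+1)\beta_{\min}$. Letting $b\to\beta_{\max}$ gives (D3).
\end{proof}

\begin{remark}
For common-rate mixtures, the same use of Theorem \ref{thm:two}(a) and (K2) shows that the bound $\alpha_{\max}-\alpha_{\min}\leqslant1$ is sharp for each single kernel and each single sample size. By contrast, the necessity of a common rate, and of (D3), is proved using arbitrarily large orders $m$.
\end{remark}

\section{Illustrative examples}\label{sec:examples}

\subsection{Two exact computations}

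Take $m=n=2$ and $a=1$ in Section \ref{sec:reversal}. The index is $K(p)=1-\mu^{-1}\int_0^\infty(1-F)^2\dd x$. Given the two component labels, the estimator is $|2W-1|$ with $W$ beta distributed. For the shapes $(1,2)$, which include the Lindley distributions, this gives
\[
K(p)=\frac12-\frac{p^2}{4(1+p)},\qquad \Bias_2(IG_2)=\frac{p^2(1-p)}{8(1+p)}.
\]
This is the boundary case of Theorem \ref{thm:up}. For the shapes $(1,3)$,
\[
K(p)=\frac{8+20p-13p^2}{16(1+2p)},\qquad \Bias_2(IG_2)=\frac{p(1-p)(5p-1)}{8(1+2p)}.
\]
The weights of Theorem \ref{thm:two} are $\bar p=4/13$, $p_2=1/5$ and $p_\infty=(\sqrt{273}-13)/26\approx0.135$. In particular, zero bias at a given sample size does not force equal shapes. The ``only if'' part of Remark 4.1 in the arXiv version of \citet{VS2025a} therefore fails for fixed $n$.

\subsection{The populations studied by Vila, Saulo and Quintino}

Table 1 of \citet{VSQ2026b} uses a common rate, $a=0.5$ and $p=0.4$. When the second shape is $1$, Theorem \ref{thm:up} applies. When it is $2$ or $5$, the tabulated values of $IG_2$ and $IG_4$ lie below those of the first component alone, so that $p>\bar p$ in Theorem \ref{thm:two}. In these cases the true bias is positive for every $n$, including the one for which the simulation returned $-0.0039$.

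Their Table 2 includes the exponential mixture with scales $40$ and $8$ and weights $0.1$ and $0.9$. Here $\mu=11.2\leqslant2\beta_{\min}=16$. By Theorem \ref{thm:down}, the observed negative bias holds for all $n$ and $m$.

For their two-component fit to Italian incomes with free scales, the reported parameters give $\mu\approx32.4$, $c\approx16.9$ and $\beta_{\max}\approx39.1$. The limit of $n\Bias_n(IG_m)/IG_m$ in \eqref{eq:upper} is then about $-0.69$. For their two-component fit with a common scale it is about $0.04$. For large $m$, the two fits thus call for bias corrections in opposite directions.

\section{Concluding remarks}\label{sec:conclusion}

Exactly two configurations of gamma components bias all the estimators considered here in one direction for all weights. In both, the component means lie within the smallest scale of one another. Groups that differ only in shape lead to overstated inequality, and groups that differ only in scale lead to understated inequality. By Corollary \ref{cor:large}, imposing a common rate on a fitted mixture also fixes the direction of the correction for large $m$, whatever the data.

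For a single fixed order $m$, we have not characterized the components with different rates whose mixtures have a bias of fixed sign. Nor have we determined how often the bias can change sign with $n$ when three or more widely separated shapes share a rate.

\end{document}
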